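# Every Missing Bit Quadruples the Batches: Stochastic Bandits below Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed stochastic bandits with $B$ batches and $W$ bits of persistent memory. Huang, Lyu, Zhu and Huang showed that regret $\widetilde O(\sqrt{KT})$ requires $\Omega(K/W)$ batches, and they nearly matched this bound when $W=\Omega(\log T)$. We determine how far their results extend to smaller memory. For every $W\ge1$, the batch complexity of near-minimax regret in their adaptive-grid model is
$$\widetilde\Theta\big(1+K/W+T/4^W\big).$$
For example, two arms and $0.4\log_2T$ bits require about $T^{1/5}$ batches, whereas earlier bounds give only $\log\log T$.

Less flexible grids fail altogether below a sharp memory threshold. For two arms, a static grid needs $\frac14\log_2T$ bits, and an adaptive grid that sees the time but not the batch index needs $\frac18\log_2T$ bits. With $C\log\log T$ bits and unlimited batches, the two-armed minimax regret is $T^{2/3+o(1)}$ and $T^{5/9+o(1)}$ for these two kinds of grid, against $T^{1/2+o(1)}$ for general adaptive grids. The lower bounds rest on a collision argument for two independent runs of the learner, applied both inside a batch and across batches.

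## 1 Introduction

In a stochastic bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and competes with the arm of largest mean. The minimax regret is of order $\sqrt{KT}$. Huang, Lyu, Zhu and Huang [HLZH26] asked when this rate survives two simultaneous restrictions.

**Space constraint.** The learner has $S=2^W$ memory states. The time and a random seed are free.

**Adaptivity constraint.** The learner commits to its actions in at most $B$ batches. On a *static* grid, the batch boundaries are fixed in advance. On an *adaptive* grid, each boundary is chosen at the previous one. The decision maps of [HLZH26] are indexed by the batch number, so an adaptive learner also knows how many batches it has used. We call the grid *clock-only* if the learner does not use this index.

The answer in [HLZH26] is that $\widetilde\Theta(K/W)$ batches are necessary and sufficient, provided $W\ge C\log T$. Their lower bound holds for all $W$. Their algorithm needs logarithmic memory to hold its counters and empirical means. Can a different algorithm attain $\widetilde O(K/W)$ batches with less memory? We show that this is impossible below $\frac12\log_2(T/K)$ bits, up to an additive $O(\log\log T)$, and we find the trade-off that takes over. Our results involve four rates:
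$$
F_1=\sqrt{KT}+\frac{K^{1/2}T^{2/3}}{(B+K)^{1/6}S^{1/3}},\qquad
F_2=K^{1/3}T^{2/3}+\frac{K^{1/4}T^{3/4}}{S^{1/4}},
$$
$$
F_3=\frac{K^{4/9}T^{5/9}}{S^{4/9}},\qquad
F_4=\frac{K^{1/3}T^{2/3}}{S^{2/3}}.
$$

**Theorem 1 (Informal).** *The regret lower bounds in the table hold up to a factor $O(\log^{2/3}T)$. In particular, for large $T$, near-minimax regret requires $B=\widetilde\Omega(T/4^W)$, even on an adaptive grid.*

| Setting | Lower bound (all $K$) | Matched for |
|---|---|---|
| Adaptive grid | $F_1$ | all $K$, $\ B\ge CK\log^3T$ |
| Adaptive grid, $BW\le K/400$ | $F_2$ | all $K$, $\ B\ge C\log T$ |
| Clock-only grid | $F_1+F_3$ | $K=2$, $\ B\ge C\log^2T$ |
| Static grid | $F_1+F_4$ | $K=2$, $\ B\ge C\log^2T$ |

**Theorem 2 (Informal).** *For every $W\ge1$, an adaptive grid with $\widetilde O(K+T/4^W)$ batches suffices for regret $O(\sqrt{KT}\log T)$. If $W\ge2\log_2\log T+C$, each row of the table is attained in the stated range, up to a factor $\widetilde O(T^{4/W})$.*

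The formal statements are in Sections 4 and 5. The factor $T^{4/W}$ is $T^{o(1)}$ throughout this range, and it is constant when $W=\Omega(\log T)$.

**Our contributions.**

- **The batch complexity at every memory budget.** The lower bound $K/W$ improves to $K/W+T/4^W$, and this is tight up to polylogarithmic factors (Corollary 11).
- **Regret exponents on both sides of $BW\approx K$.** With few batches and $C\log\log T$ bits, the regret is $K^{1/4}T^{3/4+o(1)}$. The argument of [HLZH26] yields only $K^{1/3}T^{2/3}$.
- **Polynomial separations between the three kinds of grid.** They appear already for two arms, where we determine the dependence on $T$, $B$ and $W$ for each kind.

**Remark.** Our algorithms deliberately store information in things that the model does not charge for, namely batch boundaries and committed actions. Their purpose is to show that the lower bounds cannot be improved in this model. The lower bounds remain valid under any stricter accounting.

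### 1.1 Technical Overview

**Why entropy is not enough.** The argument of [HLZH26] charges each batch for the $W$ bits that it passes on. But a single bit can say which of two arms is better. The obstacle we study is that this bit must be computed from the rewards with only $S$ states.

**What one batch can learn.** A batch of length $m$ is a branching program with at most $mS$ nodes. We show that, for small $\Delta$, its output carries information $\widetilde O(\Delta^2(mS)^{2/3})$ about a perturbation of size $\Delta$. The same bound holds for the sum over all arms that might be perturbed. The raw rewards carry information of order $\Delta^2m$, so a batch much longer than $S^2$ wastes most of its samples. This gives $B\gtrsim T/S^2$.

**Two independent runs.** Give each node a value, such as the probability of a certain output. Along a run this value is a martingale, which bounds its total variance. The distance between the values of two independent runs is a bounded submartingale, and it grows whenever both runs pass through the same sensitive node. In a small program such meetings are frequent. Hölder's inequality combines the two constraints.

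**From one batch to many.** Evidence must also be accumulated across batches. A static-grid learner has only $S^2$ configurations per round. A clock-only learner has more, because the start time of the current batch carries information. To store much in this way, however, it needs long batches, and long batches waste samples. Balancing these two effects gives the exponent $5/9$.

**Upper bound intuition.** Each batch turns many slightly biased signs into one more strongly biased sign. The running sum of these signs is kept in the batch boundaries, or in the committed actions, which spell it back to the memory.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 prove the lower and upper bounds. Section 6 lists open questions.

## 2 Related Work

**Limited adaptivity and space.** With unrestricted memory, $\Theta(\log\log T)$ batches are necessary and sufficient for near-minimax regret [PRCS16, GHRZ19]. Finite-memory bandits go back to [Cov68, CH70], and [LSPY18] gives a sequential algorithm that uses a constant number of words. The joint model is due to [HLZH26]. We use their entropy argument and their localized change of measure to prove the bound $F_2$. Our scan of challengers against an incumbent follows [LSPY18, HLZH26].

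**The coin problem.** Detecting a small bias with a narrow branching program was studied in [BV10, BGW20, BGZ21]. Braverman, Garg and Zamir [BGZ21] showed that, for $m$ tosses of bias $m^{-c}$, the required width jumps from logarithmic to polynomial at $c=1/3$. The cube root in our bounds is their phenomenon. Our amplifier adapts their idea of recursion without a stack, and it uses random-walk tests in the tradition of [HC70]. A pairwise-distance potential and a related hybrid argument appear in [BRRY14] for regular programs. Bounds on information summed over coordinates are known for messages of limited length [BHÖ20]. We need such a bound when the computation of the message is also limited.

**Our setting.** The closest work after [HLZH26] is that of Lyu and Huang [LH26] on Lipschitz bandits. They determine the minimax regret for $W\gtrsim\log T$ and for $W=1$. At one bit, they bound what a batch can reveal regardless of its length, separate adaptive from fixed boundaries, and store outcomes in the round and batch indices. We borrow this last idea. Our subject is the range between one bit and $\log T$ bits for finitely many arms, where the value of a batch depends on both its length and the memory.

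## 3 Preliminaries

### 3.1 Notation

Throughout, $2\le K\le T$ and $B,W\ge1$ are integers, and $S=2^W$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants, which may change between occurrences. Tildes hide powers of $\log T$.

### 3.2 Space-bounded batched bandits

Arm $i$ yields independent rewards in $[0,1]$ with mean $\mu_i$. Write $A_t$ and $R_t$ for the action and reward in round $t$, and $N_i$ for the total number of pulls of arm $i$. The regret is $\mathbb E\sum_t(\mu^\star-\mu_{A_t})$, where $\mu^\star=\max_i\mu_i$.

As in [HLZH26], an algorithm has a seed $U$ and a memory $M_t$ that takes at most $S$ values. It starts from $t_0=0$ and a fixed $M_0$. Batch $b$ is given by
$$t_b=\psi_b(t_{b-1},M_{t_{b-1}},U),\qquad A_t=\rho_{b,t}(t_{b-1},M_{t_{b-1}},U)\quad(t_{b-1}<t\le t_b),$$
and in every round $M_t=\phi_t(M_{t-1},U,A_t,R_t)$. Time $T$ must be reached within $B$ batches.

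This is the adaptive-grid model. The grid is *clock-only* if $\psi_b$ and $\rho_{b,t}$ do not depend on $b$. It is *static* if the boundaries depend only on $U$. A static grid is a special case of a clock-only grid, since the time and seed then determine $b$.

## 4 Lower Bounds below Logarithmic Memory

**Theorem 1 (Formal).** *Let $\mathcal R$ be the worst-case regret, over Bernoulli instances, of an algorithm with $W$ bits and at most $B$ batches. Then $\mathcal R\ge cF/\log^{2/3}T$ in each of the following cases.*

1. *$F=F_1$, for any grid.*
2. *$F=F_2$, for any grid, if $BW\le K/400$.*
3. *$F=F_3$, if the grid is clock-only.*
4. *$F=F_4$, if the grid is static.*

**Definition 3 (Hard family).** For $X\subseteq[K]$, the Bernoulli instance $\nu_X$ has mean $1/2$ on $X$ and mean $0$ elsewhere. For $i\in X$, the instance $\nu_X^i$ raises the mean of arm $i$ to $1/2+\Delta$.

This is the family of [HLZH26], without their restriction on $|X|$.

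**Proof roadmap.**

- **(A)** We bound the sensitivity of any branching program (Section 4.1).
- **(B)** We deduce a bound on what one batch learns about all arms together (Section 4.2).
- **(C)** We combine the batches and choose $\Delta$ (Section 4.3).

### 4.1 Two Walkers and the Sensitivity of a Branching Program

Consider a Markov chain on a finite directed acyclic graph, run from a root to a sink $\omega$. Let $p_v$ be the probability of visiting $v$. For a non-sink $v$, let $v^+$ and $\tilde v^+$ be independent draws of its successor. Given a real function $f$ on the nodes, define
$$d_v=|\mathbb Ef(v^+)-f(v)|,\qquad \sigma_v^2=\operatorname{Var}f(v^+),\qquad \gamma_v=\mathbb E|f(v^+)-f(\tilde v^+)|.$$
Put $D=\sum_vp_vd_v$. Sums over $v$ range over non-sinks.

**Lemma 4 (Two walkers).** *If $\omega'$ is an independent copy of $\omega$, then*
$$\sum_vp_v^2\gamma_v\le\mathbb E|f(\omega)-f(\omega')|+2D.$$
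*If $f$ takes values in $[0,1]$, then both $\sum_vp_v^2\gamma_v$ and $\sum_vp_v\sigma_v^2$ are at most $1+2D$.*

*Proof.* Start two independent walkers at the root and process the nodes in topological order. When $v$ is processed, each walker at $v$ takes one step. A walker is at $v$ at that moment exactly when its path visits $v$.

Track the distance between the two values of $f$, which starts at zero. With probability $p_v^2$, both walkers are at $v$, and the expected distance rises from $0$ to $\gamma_v$. With probability at most $2p_v$, exactly one is at $v$, and by Jensen's inequality the expected distance falls by at most $d_v$. Summing over $v$ proves the first claim.

For the variance bound, telescoping gives
$$1\ge\mathbb Ef(\omega)^2-f(\text{root})^2=\sum_vp_v\big(\sigma_v^2+(\mathbb Ef(v^+))^2-f(v)^2\big)\ge\sum_vp_v\sigma_v^2-2D.\qquad\square$$

A *program* is such a chain in which each non-sink $v$ tosses a fresh coin of bias $\mu_v\in[1/4,3/4]$. It moves to $v_1$ on heads and to $v_0$ on tails, where $v_0=v_1$ is allowed. Unreachable nodes are discarded. For any node $y$, let $h_y(v)$ be the probability of reaching $y$ from $v$, and define
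$$\lambda_y=\log(1/p_y),\qquad w_v(y)=p_v\,|h_y(v_1)-h_y(v_0)|.$$
A path visits $v$ at most once, so $w_v(y)=|\partial p_y/\partial\mu_v|$.

**Lemma 5 (Sensitivity).** *For every node $y$ of a program,*
$$\sum_v\big(w_v(y)/p_y\big)^{3/2}\le24\lambda_y.$$

*Proof.* Write $h=h_y$. Condition the walk on visiting $y$, and stop it there. The conditioned walk is a Markov chain on the nodes with $h>0$. It visits $v$ with probability $q_v=p_vh(v)/p_y$, and it sees heads at $v$ with probability $\pi_v=\mu_vh(v_1)/h(v)$.

For its non-sinks put $e_v=|h(v_1)-h(v_0)|/h(v)$, so that $w_v(y)/p_y=q_ve_v$. All other nodes have $w_v(y)=0$.

Take $f=\log h$ on the conditioned chain. Its drift at $v$ is $\mathrm{KL}(\pi_v\|\mu_v)\ge0$, and it goes from $-\lambda_y$ to $0$. Hence $\sum_vq_vd_v=\lambda_y$. Both walkers in Lemma 4 end at $y$, so $\sum_vq_v^2\gamma_v\le2\lambda_y$.

Since $|\pi_v-\mu_v|=\mu_v(1-\mu_v)e_v\ge3e_v/16$, Pinsker's inequality gives $e_v^2\le15d_v$. If $e_v\le1$, then $\min\{h(v_0),h(v_1)\}\ge h(v)/4$, and
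$$\gamma_v=2\mu_v(1-\mu_v)\frac{h(v_0)h(v_1)}{h(v)^2}\left|\log\frac{h(v_1)}{h(v_0)}\right|\ge\frac38\cdot\frac{\min\{h(v_0),h(v_1)\}}{h(v)}\,e_v\ge\frac{e_v}{11}.$$
If $e_v>1$, then $e_v\le15d_v$. Therefore
$$\sum_vq_ve_v^2\le15\lambda_y,\qquad\sum_vq_v^2e_v\le22\lambda_y+15\lambda_y.$$
By Cauchy–Schwarz, $\sum_v(q_ve_v)^{3/2}\le\sqrt{15\cdot37}\,\lambda_y\le24\lambda_y$. $\square$

### 4.2 What One Batch Learns about All Arms

Put $\Lambda=10\log T$.

**Lemma 6 (One batch).** *Consider a program with fair coins and at most $S\le T$ sinks. Let $V_1,V_2,\dots$ be disjoint sets of at most $N$ non-sinks each, where $1\le N\le T^2$. Let $P$ be the law of the sink, and let $P_i$ be its law when the biases in $V_i$ are raised by $\Delta$. Assume $\Delta N^{1/3}\Lambda^{2/3}\le1/21$. Then there are numbers $\kappa_i\ge0$ with*
$$\sum_i\kappa_i^2\le600\,\Delta^2N^{2/3}\Lambda^{4/3}$$
*such that, for every $i$ and every $[0,1]$-valued function $f$ on the sinks,*
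$$|P_if-Pf|\le\kappa_i\sqrt{\operatorname{Var}_Pf}+T^{-8}.$$

*Proof.* Let $G_i(y)=\sum_{v\in V_i}w_v(y)$. Hölder's inequality gives $G_i(y)^{3/2}\le N^{1/2}\sum_{v\in V_i}w_v(y)^{3/2}$. By Lemma 5 and $\|\cdot\|_2\le\|\cdot\|_{3/2}$,
$$\Big(\sum_iG_i(y)^2\Big)^{1/2}\le9N^{1/3}p_y\lambda_y^{2/3}.\tag{1}$$
This holds for every node $y$ and for any biases in $[1/4,3/4]$.

**Visiting probabilities are stable.** Fix $i$, and use a superscript $\theta$ for quantities computed with bias $1/2+\theta$ on $V_i$. By (1),
$$\left|\frac{d\lambda_y^\theta}{d\theta}\right|\le9N^{1/3}(\lambda_y^\theta)^{2/3}\qquad(0\le\theta\le\Delta).$$
The function $\lambda_y^\theta$ is either identically zero or everywhere positive. Integrating gives
$$(\lambda_y^0)^{1/3}\le(\lambda_y^\Delta)^{1/3}+\tfrac17\Lambda^{-2/3}.$$
If $\lambda_y^\Delta\le\Lambda$, cubing yields $\lambda_y^0\le\lambda_y^\Delta+1$. Otherwise $p_y^\Delta<T^{-10}$. So for every node $y$,
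$$p_y^\Delta\le e\,p_y^0+T^{-10}.\tag{2}$$

**Comparison at the unperturbed program.** From now on, quantities without a superscript refer to fair coins. For a sink $y$, telescoping $h_y$ along the perturbed walk gives
$$P_i(y)-P(y)=\Delta\sum_{v\in V_i}p_v^\Delta\big(h_y(v_1)-h_y(v_0)\big).$$
Multiply by $f(y)-Pf$ and sum over the sinks. Using (2) and $\sum_y|h_y(v_1)-h_y(v_0)|\le2$, we obtain
$$|P_if-Pf|\le e\Delta\sum_yG_i(y)\,|f(y)-Pf|+2\Delta NT^{-10}.$$
Cauchy–Schwarz now gives the claimed inequality with $\kappa_i^2=e^2\Delta^2\sum_yG_i(y)^2/p_y$.

By (1), $\sum_i\kappa_i^2\le81e^2\Delta^2N^{2/3}\,\mathbb E_P\lambda_y^{4/3}$. There are at most $S$ sinks, so $P(\lambda_y>\log S+x)\le e^{-x}$. Hence $(\mathbb E_P\lambda_y^2)^{1/2}\le\log S+\sqrt2\le\Lambda$, which finishes the proof. $\square$

### 4.3 From One Batch to Regret

Fix the seed. A *representation* of the algorithm is a finite directed acyclic graph of configurations, with a root, whose walk reproduces the algorithm's pulls. It has two kinds of non-sinks.

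- A *round node* pulls one arm. The reward determines the successor.
- A *batch node* $v$ executes a whole batch of $m_v$ rounds. The final memory state determines the successor.

We are free to choose which batches to expand into round nodes.

**Proposition 7.** *Suppose that $S\le T$, $n\ge1$ and*
$$\Delta(nS)^{1/3}\Lambda^{2/3}\le1/21.\tag{3}$$
*Suppose that, for every seed, the algorithm has a representation with at most $V$ round nodes in which the batch nodes on every path satisfy $\sum_v\min\{n,m_v\}^{2/3}\le Z$. Then for every $X\subseteq[K]$,*
$$\sum_{i\in X}\frac{\mathbb E_{\nu_X^i}N_i}{T}\le1+\sum_{i\in X}\mathbb P_{\nu_X}(N_i>n)+\frac{|X|}{20}+\Xi,$$
*where $\Xi=C\big(\Delta^3V+\Delta^2S^{2/3}\Lambda^{4/3}Z\big)$.*

*Proof.* We prove the inequality for a fixed seed and then average. Fix $i\in X$. Let $f(v)\in[0,1]$ be the expected number of pulls of $i$ from $v$ onward under $\nu_X^i$, divided by $T$.

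Run the walk under $\nu_X$, and stop it on arrival at any batch node that plans more than $n$ pulls of $i$. We use the notation of Lemma 4 for this stopped chain. Define
$$s_v=\big|\mathbb E_{\nu_X^i}f(v^+)-\mathbb E_{\nu_X}f(v^+)\big|,\qquad G=\sum_vp_vs_v.$$
If $v$ makes $k_v$ pulls of $i$, then $f(v)=k_v/T+\mathbb E_{\nu_X^i}f(v^+)$. Hence $d_v\le k_v/T+s_v$, and so
$$D\le\mathbb E_{\nu_X}N_i/T+G\le1+G.$$
Also $f(\omega)=0$ unless the walk was stopped early. Telescoping $f$ gives
$$\frac{\mathbb E_{\nu_X^i}N_i}{T}=f(\text{root})\le\mathbb P_{\nu_X}(N_i>n)+\frac{\mathbb E_{\nu_X}N_i}{T}+G.\tag{4}$$
It remains to bound $G$. Put $\Gamma=3+2G$. By Lemma 4, both $\sum_vp_v\sigma_v^2$ and $\sum_vp_v^2\gamma_v$ are at most $\Gamma$.

**Round nodes.** Only the set $V_i$ of round nodes that pull $i$ contributes. At such a node, write $u_v=|f(v_1)-f(v_0)|$. Then $s_v=\Delta u_v$, $\sigma_v^2=u_v^2/4$ and $\gamma_v=u_v/2$. By Hölder's inequality,
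$$\sum_{v\in V_i}p_vs_v=\Delta\sum_{v\in V_i}(p_vu_v^2)^{1/3}(p_v^2u_v)^{1/3}\le2\Delta|V_i|^{1/3}\Gamma^{2/3}.$$

**Batch nodes.** Under $\nu_X$, a batch is a program with fair coins whose nodes are pairs (time, memory). At a pull outside $X$, both edges lead to the successor for reward zero.

Apply Lemma 6 to batch node $v$ with $N=S\min\{n,m_v\}$. Use one node set for each arm of $X$ that the batch pulls at most $n$ times, and call the resulting numbers $\kappa_{v,i}$. Let $J_i=\sum_vp_v\kappa_{v,i}^2$, summed over the batch nodes at which the walk is not stopped. A path has at most $T$ batches, so by Cauchy–Schwarz these nodes contribute at most $\sqrt{J_i\Gamma}+T^{-7}$ to $G$.

**Solving for $G$.** By Young's inequality and $T\ge2$,
$$G\le2\Delta|V_i|^{1/3}\Gamma^{2/3}+\sqrt{J_i\Gamma}+T^{-7}\le\frac{3+2G}{100}+\frac1{128}+C(\Delta^3|V_i|+J_i).$$
Thus $G\le1/20+C(\Delta^3|V_i|+J_i)$.

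Now sum (4) over $i\in X$. We have $\sum_iN_i\le T$ and $\sum_i|V_i|\le V$. Stopping only lowers visiting probabilities, so Lemma 6 gives $\sum_iJ_i\le600\Delta^2S^{2/3}\Lambda^{4/3}Z$. $\square$

**Proof of Theorem 1.** We use the classical bound $\mathcal R\ge c\sqrt{KT}$ for Bernoulli instances [ACFS02]. It covers every term containing $S$ when $S>T$. When proving those terms, we may therefore assume $S\le T$.

For parts 1, 3 and 4, take $X=[K]$ and $n=100T/K$. At most $K/100$ arms have $N_i>n$. If (3) holds and $\Xi\le K/10$, Proposition 7 gives $\sum_i\mathbb E_{\nu_X^i}N_i\le3KT/4$. Then $\mathcal R\ge\Delta T/4$. Condition (3) asks that
$$\Delta\le c\,(K/(TS))^{1/3}\Lambda^{-2/3},$$
which each choice below satisfies.

**Part 1.** Use the batch nodes $(b,t_{b-1},M_{t_{b-1}})$ and no round nodes. By concavity we may take $Z=B^{1/3}T^{2/3}$. Then $\Xi\le K/10$ for
$$\Delta=c\,K^{1/2}(B+K)^{-1/6}(TS)^{-1/3}\Lambda^{-2/3}.$$

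**Part 4.** Use only round nodes. Each consists of the time, the memory at the last boundary, and the current memory. Then $V=TS^2$ and $Z=0$, so we may take
$$\Delta=c\,(K/(TS^2))^{1/3}\Lambda^{-2/3}.$$

**Part 3.** A clock-only batch is determined by its starting time and starting memory, so there are at most $TS$ different batches. Put $H=T/K$ and $m=(H/S^2)^{1/3}$. Expand each batch of length at most $m$ into its own round nodes, of which there are at most $mS$. Keep the longer batches as batch nodes. Then we may take $V=TS^2m$ and $Z=Tm^{-1/3}$, so
$$\Xi=CK\big(\Delta^3(HS)^{4/3}+\Delta^2(HS)^{8/9}\Lambda^{4/3}\big).$$
This is at most $K/10$ for $\Delta=c\,(HS)^{-4/9}\Lambda^{-2/3}$.

**Part 2.** Here $K\ge400$. Let $X$ be a uniformly random subset of $[K]$, with membership bits $X_i$, and run the algorithm on $\nu_X$. Put
$$n=\lceil200\mathcal R/K\rceil=O(\mathcal R/K),\qquad Y_i=\mathbb I\{N_i>n\}.$$
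Unless $X$ is empty, each pull outside $X$ costs $1/2$. Hence
$$\mathbb E\sum_i(1-X_i)Y_i\le2\mathcal R/n+K2^{-K}\le K/50.$$
As observed in [HLZH26], the seed and the boundary memories determine all actions. Since the $X_i$ are independent, $\sum_iI(X_i;Y_i)\le I(X;Y)\le BW$ bits. Pinsker's inequality gives $|\mathbb EX_iY_i-\mathbb E(1-X_i)Y_i|\le\sqrt{I(X_i;Y_i)}$. Therefore
$$\mathbb E\sum_iX_iY_i\le K/50+\sqrt{KBW}\le0.07K.\tag{5}$$

Apply Proposition 7 with $V=0$, $Z=Bn^{2/3}$ and $\Delta=c\,(nS)^{-1/3}\Lambda^{-2/3}$, so that $\Xi\le K/10$. Averaging over $X$ and using (5) gives
$$\mathbb E_X\sum_{i\in X}\mathbb E_{\nu_X^i}N_i\le KT/4.$$
Since $\mathbb E|X|=K/2$, some pair $(X,i)$ has $\mathbb E_{\nu_X^i}N_i\le T/2$. Thus
$$\mathcal R\ge\Delta T/2\ge cT\,(K/(\mathcal RS))^{1/3}\Lambda^{-2/3}.$$
Rearranging gives $\mathcal R\ge cK^{1/4}T^{3/4}S^{-1/4}\Lambda^{-1/2}$.

The other term of $F_2$ is implicit in [HLZH26]. Their localized change of measure states that, for $\Delta\le1/4$,
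$$\mathbb P_{\nu_X^i}(N_i\le n)\ge\mathbb P_{\nu_X}(N_i\le n)^2\,e^{-16n\Delta^2}.$$
By (5), some pair $(X,i)$ with $i\in X$ has $\mathbb P_{\nu_X}(N_i\le n)\ge1/2$. Take $\Delta=1/(4\sqrt n)$. If $n\le T/2$, then $\mathcal R\ge cT/\sqrt n$, and so $\mathcal R\ge cK^{1/3}T^{2/3}$. If $n>T/2$, then already $\mathcal R\ge cT$. $\square$

**Interpretation.** Near-minimax regret needs $BW\gtrsim K$ in order to direct samples to the right arms. It also needs $BS^2\gtrsim T$, up to logarithms, in order to make use of those samples. The first condition counts bits and the second counts states.

## 5 Upper Bounds below Logarithmic Memory

In this section we may assume that $T$ exceeds a universal constant. For each round, the seed supplies a uniform sign $\xi_t$ and uniform variables $U_t,U_t'\in[0,1]$, all independent. Put
$$\widehat R_t=2\,\mathbb I\{U_t\le R_t\}-1,\qquad S'=S/T^{9/W}.$$

### 5.1 Algorithm Description

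**Amplifiers.** An *amplifier* of gain $a$, length $m$ and width $w$ is a time-varying automaton with at most $w$ states at each step. It reads $m$ independent signs of common mean $\delta$. For every $\delta$, its final state determines an output $Y\in\{-1,0,1\}$ with
$$\mathbb P(Y\ne0)\ge\tfrac12,\qquad\mathbb P(Y=1):\mathbb P(Y=-1)=(1+\delta)^a:(1-\delta)^a.$$
Lemma 8 constructs the amplifiers we use. A *frame* is a block of $m$ rounds in which the memory runs an amplifier from its initial state.

**Tests.** Algorithms A and B make passes $\ell=1,\dots,L$ at accuracies $\varepsilon_\ell=2^{-\ell}$. Pass $\ell$ has a parameter $g_\ell\in\{1,2,4,\dots,2^\ell\}$. It uses an amplifier of gain $a_\ell=2^\ell/g_\ell$ and length $m_\ell$. Put $n_\ell=\lceil288g_\ell^2\log(2T^2)\rceil$.

A *test* compares a challenger $j$ with an incumbent $i$ at a rate $\eta\in[0,1]$. In round $t$, it pulls $j$ if $\xi_t=1$ and $U_t'\le\eta$, and it pulls $i$ otherwise. The amplifier reads the sign $\xi_t\widehat R_t$, whose mean is
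$$\delta=\eta(\mu_j-\mu_i).$$
The test adds up the outputs of $n_\ell$ frames, freezing the sum once its absolute value reaches $n_\ell/(6g_\ell)$. It returns the sign of the sum if this happens, and $0$ otherwise. We write $\Sigma_k$ for the sum after $k$ outputs. The memory update does not need to know $i$, $j$ or $\eta$.

> **Algorithm A (adaptive grid; parameter $g$, a power of two).**
>
> Set $g_\ell=\min\{g,2^\ell\}$ and start with incumbent $1$. For each pass $\ell$, each challenger $j\in[K]$, and each rate $\eta=2^{1-\ell},2^{2-\ell},\dots,1$ in turn:
>
> 1. If $j$ has been dismissed in this pass, run a test at rate $0$ and ignore its result.
> 2. Otherwise, test $j$ at rate $\eta$. On a nonzero result, dismiss $j$.
> 3. If step 2 returned $+1$, also make $j$ the incumbent, unless this pass has already made 24 replacements.
>
> After pass $L$, pull the incumbent until time $T$.

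> **Algorithm B (two arms; parameter $g$, a power of two).**
>
> Set $g_\ell=\min\{g,2^{\lfloor3\ell/4\rfloor}\}$. In each pass, test arm $2$ against arm $1$ at rate $1$. At the first nonzero result, commit to the winner. If there is none, commit to arm $1$ after pass $L$.

Algorithm C uses *queries* $(J,\theta)$, where $J\subseteq[K]$ and $\theta\in[0,1]$. At accuracy $\varepsilon$, the answer "yes" is correct if $\max_{j\in J}\mu_j>\theta-\varepsilon$. The answer "no" is correct if $\max_{j\in J}\mu_j<\theta$.

> **Algorithm C (few batches; accuracy $\varepsilon=2^{-L}$).**
>
> 1. Bisect $[0,1]$ with $L$ queries $([K],\theta)$ at midpoints, keeping the upper half on "yes". Let $\theta_0$ be the final lower endpoint.
> 2. Set $J=[K]$. For $k=1,\dots,\lceil\log_2K\rceil$, query the first $\lceil|J|/2\rceil$ arms of $J$ at threshold $\max\{\theta_0-k\varepsilon,0\}$. Keep these arms on "yes" and the remaining arms on "no".
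> 3. Commit to the arm left in $J$, or to arm $1$ if none is left.

### 5.2 Algorithm Analysis

**Theorem 2 (Formal).** *For every $W\ge1$, there is an adaptive-grid algorithm with $W$ bits, at most $C(K+T/4^W)\log^3T$ batches, and regret at most $C\sqrt{KT}\log T$ on every instance.*

*If $S\ge C\log^2T$, then $W$ bits and at most $B$ batches suffice for regret $\widetilde O(T^{4/W}F)$ in each of the following cases.*

1. *$F=F_1$, on an adaptive grid, if $B\ge CK\log^3T$.*
2. *$F=F_2$, on a clock-only grid, if $B\ge C\log T$.*
3. *$F=F_1+F_3$, on a clock-only grid, if $K=2$ and $B\ge C\log^2T$.*
4. *$F=F_1+F_4$, on a static grid, if $K=2$ and $B\ge C\log^2T$.*

We treat space, concentration, scheduling and regret in turn.

**Lemma 8 (Space).** *Let $a\le T$ be a power of two.*

1. *If $a\le\max\{1,S/16\}$, there is an amplifier of gain $a$, width at most $S$, and length at most $4a^2$.*
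2. *If $S\ge C\log^2T$, there is an amplifier of gain $a$, width at most $S/2$, and length at most $4a^2+512a^3/S'$.*

*Proof.* For $a=1$, store a single sign.

Now take i.i.d. steps in $\{-1,0,1\}$ that are nonzero with probability at least $1/2$, with odds $e^{2x}:1$ in favor of $+1$. Run their sum for $4k^2$ steps with absorbing barriers at $\pm k$. Output the sign of the barrier reached, or $0$ if none is reached.

Reflecting paths shows that the output has odds $e^{2kx}:1$. By the gambler's ruin formula, the expected number of nonzero steps until absorption is $k\tanh(kx)/\tanh x\le k^2$, with the limiting values at $x=0$ and $x=\pm\infty$. The expected number of all steps is thus at most $2k^2$. By Markov's inequality, the output is nonzero with probability at least $1/2$.

Applied to the input signs, this walk has gain $k$, length $4k^2$ and width $2k+1$. This proves the first claim.

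Next let the steps be outputs of an amplifier of length $m$ and width $w$. Allot $2k$ slots of $m$ rounds to each step, with one slot for each of the $2k-1$ interior positions and one unused slot. The walker waits for the slot of its position, runs the inner amplifier there, moves, and waits for the next step.

While waiting, the walker stores its position and whether it has moved. While running the inner amplifier, it need not store its position, because the time determines it. So the gain is multiplied by $k$, the length is multiplied by $8k^3$, and the width is at most $w+4k+2$.

Start from the plain walk with gain $a_0=\min\{a,S/16\}$. If $a>a_0$, write $a/a_0$ as a product of $d\le1+3\log_2T/W$ powers of two, each at most $\sqrt S$. Apply the construction once for each factor. The width is at most $S/8+1+d(4\sqrt S+2)\le S/2$. The length is $4\cdot8^da^3/a_0\le512a^3/S'$. $\square$

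Call a test in pass $\ell$ *correct* if it satisfies these three implications:

- result $+1$ implies $\delta\ge\varepsilon_\ell/12$;
- result $-1$ implies $\delta<0$;
- result $0$ implies $|\delta|<\varepsilon_\ell$.

**Lemma 9 (Concentration).** *Given the past, a test is correct with probability at least $1-T^{-2}$.*

*Proof.* Drop the index $\ell$. Since $\mathbb EY=\mathbb P(Y\ne0)\tanh(a\operatorname{artanh}\delta)$, the mean $\mathbb EY$ has the sign of $\delta$, and
$$\tfrac13\min\{1,a|\delta|\}\le|\mathbb EY|\le a|\delta|.$$
By Hoeffding's maximal inequality, all unfrozen partial sums are within $n/(12g)$ of their means, except with probability $2e^{-n/(288g^2)}\le T^{-2}$.

On this event, a nonzero result has the sign of $\mathbb EY$ and implies $|\mathbb EY|\ge1/(12g)$. A zero result implies $|\mathbb EY|\le1/(4g)$. Since $1/g=a\varepsilon\le1$, the three implications follow. $\square$

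**Lemma 10 (Schedules).**

1. *Algorithm A can be run on an adaptive grid so that pass $\ell$ takes $K\ell(n_\ell+1)$ batches and is allotted $O(K\ell n_\ell m_\ell)$ rounds.*
2. *For $W\ge4$, Algorithm B can be run on a clock-only grid so that pass $\ell$ takes $n_\ell$ batches and is allotted $O\big(n_\ell(m_\ell+W+g_\ell\log T/S)\big)$ rounds. One final batch follows. The grid is static if $g\le cS/\log T$.*

*Proof.* **Algorithm A.** Let $Q_\ell=3n_\ell m_\ell$. Pass $\ell$ is allotted the fixed interval $(s_\ell,s_{\ell+1}]$, where
$$s_1=0,\qquad s_{\ell+1}=s_\ell+Q_\ell K(4\ell+50).$$
This interval is cut into frames of length $m_\ell$, and the memory runs the amplifier in every frame. The update rule therefore does not depend on the batch boundaries.

Number the tests of the pass $r=0,\dots,K\ell-1$. Let $x=uK+i-1<25K$, where $i$ is the incumbent and $u$ counts the replacements in this pass. The value $x$ never decreases during a pass. Let $z\in\{0,1\}$ indicate that the current challenger has been dismissed. We start test $r$ at time
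$$s_\ell+Q_\ell(4r+2x+z).\tag{6}$$
For the first test of the algorithm, this time is $0$.

Each test takes $n_\ell+1$ batches. Its first batch lasts one frame. For $1\le k<n_\ell$, batch $k+1$ lasts $2+\Sigma_k-\Sigma_{k-1}$ frames. The $k$th output is that of the last frame of batch $k$. The past determines where this frame lies, and its inputs are fresh, so the outputs are i.i.d.

At the end of batch $k\le n_\ell$, the time elapsed since (6) is
$$(2k-1+\Sigma_{k-1})\,m_\ell\in(0,Q_\ell).$$
The global batch index determines $\ell$, $r$ and $k$. Division with remainder then recovers $x$, $z$ and $\Sigma_{k-1}$ from the time. The memory supplies the $k$th output. So the next batch can be planned from the permitted data.

The last batch of a test pulls the updated incumbent until the start time of the next test. That time lies in the future. Indeed, within a pass the value (6) grows by at least $3Q_\ell$ from one test to the next, and all sampling in pass $\ell$ ends before $s_{\ell+1}$. After the final test, this batch runs until $T$.

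**Algorithm B.** Pass $\ell$ consists of $n_\ell$ fixed periods. Each period has one frame, then $W-2$ message rounds, then $o_\ell$ idle rounds. During the message, the memory keeps the frame's output and records the arms pulled, as a binary word. This takes at most $3\cdot2^{W-2}$ states. During idle rounds, the memory does not change.

The sum takes $O(g_\ell\log T)$ values. Encode it by a nonconstant word together with an offset in $\{0,\dots,o_\ell\}$. This is possible with $o_\ell=O(g_\ell\log T/S)$, and with $o_\ell=0$ if $g\le cS/\log T$.

The batch containing the $k$th frame of the pass spells the word for $\Sigma_{k-1}$. It ends after as many idle rounds as the offset prescribes. At that boundary, the time reveals the period and the offset, while the memory holds the word and the new output. The learner thus recovers $\Sigma_k$ without using the batch index.

After committing, the learner pulls the same arm in every round and uses offset zero. The resulting constant word records its decision. If every $o_\ell$ is zero, the boundaries are fixed. $\square$

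**Proof of Theorem 2.** There are at most $T$ tests, so incorrect tests contribute at most $1$ to the expected regret. We bound the conditional expected cost of each batch when all previously completed tests are correct.

**Cost per round.** In Algorithm A, we show by induction that the incumbent has gap at most $2\varepsilon_\ell$ when pass $\ell$ begins. This is trivial for $\ell=1$. Each replacement raises the incumbent's mean by at least $\varepsilon_\ell/12$, so the cap of 24 never blocks a replacement. When a best arm is the challenger, no test returns $-1$. Either that arm becomes the incumbent, or its test at rate $1$ returns $0$. In both cases the pass ends with gap at most $\varepsilon_\ell$.

Every test in pass $\ell$ has $\eta|\mu_j-\mu_i|\le2\varepsilon_\ell$. At the first rate this holds because $\eta=2\varepsilon_\ell$. At a later nonzero rate, it holds because the test at rate $\eta/2$ returned $0$. So each round in $(s_\ell,s_{\ell+1}]$ costs at most $3\varepsilon_\ell$ in expectation.

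Algorithm B is still uncommitted in pass $\ell$ only if $|\mu_1-\mu_2|\le2\varepsilon_\ell$. Hence every round of that pass costs at most $2\varepsilon_\ell$, including message and idle rounds. In both algorithms, each round after pass $L$ costs at most $\varepsilon_L$.

**The number of passes.** Suppose pass $\ell$ is allotted at most $\tau_\ell$ rounds, where $\tau_\ell\ge4^\ell$ and $\tau_{\ell+1}\ge4\tau_\ell$. Choose the largest $L$ with $\tau_L\le T/2$. If there is none, set $L=0$ and pull a fixed arm. The passes end before time $T$, and
$$\text{regret}\le3\sum_{\ell\le L}\varepsilon_\ell\tau_\ell+T\varepsilon_L+1=O(T2^{-L}),\qquad\tau_{L+1}>T/2.\tag{7}$$

**Near-minimax regret for every $W$.** Run Algorithm A, taking $g\ge1$ to be the least power of two that is at least $\sqrt{T/K}/\max\{1,S/16\}$. Take $\tau_\ell=CK4^\ell\log^2T$. Then $2^L\le\sqrt{T/K}$, so all gains are covered by Lemma 8(1), and $\tau_\ell$ does bound the length of each pass. By (7), the regret is $O(\sqrt{KT}\log T)$. The number of batches is
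$$O(Kg^2\log^3T)=O\big((K+T/S^2)\log^3T\big).$$

**Part 1.** Run Algorithm A with $g\asymp\sqrt{B/(K\log^3T)}$, using at most $B$ batches. By Lemma 8, we may take
$$\tau_\ell=CK\log^2T\,\Big(4^\ell+\frac{8^\ell}{gS'}\Big).$$
By (7), the regret is $\widetilde O\big(\sqrt{KT}+T^{2/3}(K/(gS'))^{1/3}\big)$, as required.

**Parts 3 and 4.** We may assume $W\le\lceil\log_2T\rceil$, since at that budget the claimed bounds are already $\widetilde O(\sqrt T)$. Run Algorithm B. Since $g_\ell^4\le8^\ell$, the idle time in pass $\ell$ is $O(8^\ell\log^2T/(g_\ell S))$. So we may take
$$\tau_\ell=C\log^2T\,\Big(4^\ell+\frac{8^\ell}{gS'}+\frac{2^{9\ell/4}}{S'}\Big).$$
The algorithm uses $O(g^2\log^2T)$ batches. By (7), its regret is
$$\widetilde O\Big(\sqrt T+\frac{T^{2/3}}{(gS')^{1/3}}+\frac{T^{5/9}}{S'^{4/9}}\Big).$$
Taking $g\asymp\sqrt B/\log T$ proves part 3. Taking $g\asymp\min\{\sqrt B,S\}/\log T$, with a small enough constant, makes the grid static. This proves part 4, because $T^{5/9}S^{-4/9}\le\max\{\sqrt T,(T/S)^{2/3}\}$.

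**Part 2.** We implement Algorithm C. Use an amplifier of width $S/2$ whose gain $a$ is the least power of two above $\log T/\varepsilon$, and let $m$ be its length. A query $(J,\theta)$ allots $r=\lceil8\log T\rceil$ frames to each arm $j\in[K]$.

In a frame of arm $j$, the plan pulls $j$ exactly when $j\in J$ and either $\xi_t=1$ or $U_t'>\theta$. Otherwise it pulls another arm. The amplifier reads
$$\begin{cases}\widehat R_t&\text{if }A_t=j,\ \xi_t=1,\\ +1&\text{if }A_t=j,\ \xi_t=-1,\\ -1&\text{if }A_t\ne j.\end{cases}$$
This sign has mean $\mu_j-\theta$ for $j\in J$, and it equals $-1$ for $j\notin J$. The remaining memory bit records whether any frame of the query has output $+1$. That bit is the answer.

A frame with input mean at most $-\varepsilon$ outputs $+1$ with probability at most $e^{-2a\varepsilon}\le T^{-2}$. A frame with nonnegative input mean does so with probability at least $1/4$, and $(3/4)^r\le T^{-2}$. Hence all answers are correct except with probability $2/T$.

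On that event, step 1 gives $|\mu^\star-\theta_0|\le\varepsilon$. By induction, before the $k$th query of step 2 the set $J$ contains an arm of mean at least $\theta_0-k\varepsilon$. The final arm therefore has gap $O(\varepsilon\log K)$.

There are $q=L+\lceil\log_2K\rceil$ queries. Give each a fixed period of $Krm$ working rounds followed by $2^q\le2K/\varepsilon$ idle rounds. The batch for query $b$ ends in its idle part, at the offset whose binary digits are the first $b-1$ answers. The time and the memory then reveal all $b$ answers. So the grid is clock-only, and it has $q+1$ batches.

Choose $\varepsilon\asymp(K/T)^{1/3}+(K/(TS'))^{1/4}$. Then $q=O(\log T)$, and exploration takes
$$\widetilde O\big(K\varepsilon^{-2}+K\varepsilon^{-3}/S'\big)=\widetilde O(T\varepsilon)$$
rounds. The regret is $\widetilde O(T\varepsilon)$. If $\varepsilon>1/2$ or the schedule does not fit in the horizon, pulling a fixed arm already meets this bound. $\square$

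**Corollary 11 (Batch complexity and memory thresholds).** *Fix a large enough constant $C$, and let $T\ge C'K\log^6T$ with $C'$ large in terms of $C$. For every $W\ge1$, the least number of batches with which an adaptive-grid algorithm attains regret $C\sqrt{KT}\log T$ is*
$$\widetilde\Theta\big(1+K/W+T/4^W\big).$$
*For two arms and unlimited batches, the memory needed for regret $\widetilde O(\sqrt T)$ is $\frac14\log_2T$ on a static grid and $\frac18\log_2T$ on a clock-only grid, up to an additive $O(\log\log T)$.*

*Proof.* The term $K^{1/3}T^{2/3}$ in Theorem 1(2) was proved without a logarithmic loss, so it forces $BW>K/400$. Theorem 1(1) forces $B+K\ge cT/(4^W\log^{10}T)$. If $W\le\log_2T$, these two bounds give
$$B\ge\frac{cT}{4^W\log^{11}T}.$$
If $W>\log_2T$, then $T/4^W<1$.

For the upper bound, use Theorem 2 when $W=O(\log T)$. For larger $W$, Theorem 2 of [HLZH26] gives regret $O(\sqrt{KT\log T}\,(\log\log T)^2)$ with $\widetilde O(1+K/W)$ batches.

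The two thresholds follow from parts 3 and 4 of Theorems 1 and 2. $\square$

## 6 Conclusion

The $K/W$ law of [HLZH26] extends down to about $\frac12\log_2(T/K)$ bits and no further. Below that point, each lost bit multiplies the number of batches by four, up to an overall polylogarithmic factor. General adaptive grids can follow this trade-off down to a single bit, while static and clock-only grids cannot.

Three questions remain open. Our bounds for static and clock-only grids are matched for two arms, and we have not determined their optimal dependence on $K$. Below about $2\log_2\log T$ bits, we know the batch complexity of near-minimax regret but not the whole regret curve. Finally, we do not know whether the factor $T^{4/W}$ can be removed.
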